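# The Price of 1-Sided Error in Merlin–Arthur Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

An MA communication protocol has 1-sided error if every yes-input has a proof that is accepted with certainty. Kush and Srinivasan used such protocols in an algorithm for 0-1 Integer Programming. They also observed that an MA protocol of complexity $k$ on $n$-bit inputs can be given 1-sided error at complexity $O(k\log n)$. We ask whether the logarithm must multiply $k$, or whether it is enough to add it.

We show that it must multiply. For every fixed $\varepsilon>0$, large $n$, and $\log n\le k\le n^{1/2-\varepsilon}$, we construct a total function whose randomized and MA complexities are $\Theta(k)$ and whose 1-sided error MA complexity is $\Theta(k\log n)$. Even with proofs of length $n^{1-\varepsilon}/k$, the players must exchange $\Omega(k\log n)$ bits. The function asks whether a plane curve over a finite field has at most three absolutely irreducible components defined over that field.

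We prove the same bounds for the Gap-Hamming promise problem, where $k$ can be as small as a constant.

**Keywords and phrases** MA protocols, Perfect completeness, Plane curves, Gap-Hamming

## 1 The cost of removing completeness error

Let $F$ be a total or partial Boolean function of two $n$-bit strings, held by Alice and Bob. A $(p,c,\delta)$-*protocol* for $F$ is defined as follows. Both players receive a proof $w\in\{0,1\}^p$ and then exchange at most $c$ bits using public randomness. We require:

**Completeness:** If $F(x,y)=1$, some proof is rejected with probability at most $\delta$.

**Soundness:** If $F(x,y)=0$, every proof is rejected with probability at least $3/4$.

We write $\mathrm{MA}(F)$ for the least value of $p+c$ when $\delta=1/4$, and $\mathrm{MA}_1(F)$ for the least value when $\delta=0$. The latter is the case of *1-sided error*. The ordinary randomized complexity, with $p=0$ and $\delta=1/4$, is denoted $\mathrm{BPP}(F)$.

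Kush and Srinivasan [12] reduce 0-1 Integer Programming to Orthogonal Vectors by means of a 1-sided error MA protocol for linear threshold functions. With other constraints in mind, they adapt Lautemann's argument [13] to prove the general bound [12, Theorem 10]

$$\mathrm{MA}_1(F)=O(\mathrm{MA}(F)\cdot\log n).\tag{1}$$

They note that (1) is wasteful for their own application. A threshold function has randomized complexity $O(\log n)$, so (1) gives $O(\log^2 n)$, while their direct protocol costs only $O(\log n)$.

Some dependence on $n$ is unavoidable. Non-Equality has constant randomized complexity, but needs $\Omega(n)$ bits if unequal strings must always be accepted. Trying all proofs then shows that its $\mathrm{MA}_1$ complexity is $\Omega(\log n)$. Both examples, however, are consistent with the much better bound $\mathrm{MA}_1(F)=O(\mathrm{MA}(F)+\log n)$. As far as we know, this possibility has not been addressed, even for partial functions.

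We show that (1) is optimal, even for total functions whose 2-sided error protocols need no proof.

▶ **Theorem 1** (Main theorem). *Fix $\varepsilon>0$. For all sufficiently large $n$ and every integer $k$ with $\log n\le k\le n^{1/2-\varepsilon}$, there is a total function $F:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ with*

$$\mathrm{BPP}(F)=\Theta(k),\qquad \mathrm{MA}(F)=\Theta(k),\qquad \mathrm{MA}_1(F)=\Theta(k\log n).$$

*Moreover, every $(p,c,0)$-protocol for $F$ with $p\le n^{1-\varepsilon}/k$ has $c=\Omega(k\log n)$. All of this also holds for the complement of $F$. The implied constants depend only on $\varepsilon$.*

With a promise, the restriction $k\ge\log n$ can be dropped. For $x,y\in\{\pm1\}^n$, the Gap-Hamming function $\mathrm{GH}_{n,k}(x,y)$ is $1$ if $\langle x,y\rangle\le0$, is $0$ if $\langle x,y\rangle\ge n/\sqrt k$, and is undefined otherwise.

▶ **Theorem 2.** *Fix $\varepsilon>0$. For all sufficiently large $n$ and every integer $k$ with $64\le k\le n^{1/2-\varepsilon}$, the function $\mathrm{GH}_{n,k}$ has $\mathrm{BPP}$ and $\mathrm{MA}$ complexity $\Theta(k)$, and $\mathrm{MA}_1$ complexity $\Theta(k\log n)$. Every $(p,c,0)$-protocol for it with $p\le n^{1-\varepsilon}/k$ has $c=\Omega(k\log n)$.*

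The exponent $1/2$ in Theorem 2 cannot be raised. The inner product protocol of Aaronson and Wigderson [1] has 1-sided error and complexity $O(\sqrt n\log n)$.

### 1.1 Techniques.

Both theorems follow from one tradeoff. For our functions, every $(p,c,\delta)$-protocol with $p\ge1$ and $c\ge k$ satisfies

$$\delta+\frac{pc}{n}\ \ge\ 2^{-Kc/k},\tag{2}$$

where $K$ is an absolute constant. Thus, as long as $\delta\ge pc/n$, a prover saves at most a constant factor over plain repetition.

The first step towards (2) applies to every function. We fix a popular proof and condition on many runs of its verifier accepting. This gives a large rectangle on which the verifier rejects typical yes-inputs with some small probability $\eta$. It remains to show that, *inside every large rectangle*, achieving error $\eta$ costs $\Omega(k\log(1/\eta))$ bits.

For Gap-Hamming, the players can move their inputs into the rectangle by changing few coordinates. This reduces the claim to a known bound on testing correlation.

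For a total function, we need a statistic that has a gap on *all* inputs, although no few samples of it certify either answer. The Weil bound supplies the gap: the number of points on a plane curve of small degree over $\mathbb F_q$ is close to an integer multiple of $q$. To hide the answer, we use curves

$$\prod_{i=1}^{3}\bigl(Y^2+Y+u_i(X)\bigr)=0$$

in characteristic $2$. We arrange that above each value of $X$, either one or all three factors have roots. All three do with frequency about $1/4$ on yes-inputs and about $1/2$ on no-inputs. The input specifies only the expanded product, so the factors carry no labels that could be compared between samples. Every local observation is therefore possible under both answers. This is modelled on the classical polynomial $(Y^2-a)(Y^2-b)(Y^2-ab)$, which has a root modulo every prime.

Finally, each coefficient of the curve is shared between the players as an inner product of vectors of *polynomials*. This keeps evaluation at a point cheap. We show that large rectangles break into pieces that reveal little more than a congruence class of the coefficients.

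### 1.2 Related work.

The closest earlier result that we know is in the query model. Viola [16] proved that depth-3 circuits of size $2^{n^{0.1}}$ for Approximate Majority need bottom fan-in $\Omega(\log n)$. This shows that the overhead in Lautemann's argument is necessary for black-box simulations. Watson [18] proves related black-box lower bounds for simulating MA. Blais and Brody [2] show that majority vote is an optimal method of error reduction for some total function in the query model, without a prover.

Gur and Raz [9] prove $pc=\Omega(n)$ for Gap-Hamming with gap $\Theta(\sqrt n)$. For $\mathrm{GH}_{n,k}$, their result gives only $\mathrm{MA}=\Omega(\sqrt k)$.

Fixing a proof and repeating the verifier is due to Klauck [11]. Restricting to a rectangle on which a protocol's behaviour is boosted also appears in recent work on pseudodeterminism [6, 19]. Our Lemmas 12 and 13 are polynomial-ring versions of the uniformity and density-restoring arguments used in lifting theorems [7, 8]. Moving a Gap-Hamming input into a nearby large set was used for round elimination in [3].

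Gavinsky [5] and Wang and Wu [17] recently obtained other separations for total functions from cheat sheets and linear PCPs. Our function uses the Weil bound in place of such certificates.

## 2 Preliminaries

Logarithms are to base $2$ unless written $\ln$.

### 2.1 Protocols

A *rectangle* is a set of inputs of the form $A\times B$. For each proof $w$, the verifier is a distribution over deterministic protocols. Each of these partitions the inputs into at most $2^c$ rectangles, labelled accept or reject. We write $r_w(x,y)$ for the rejection probability, which is defined on all inputs, including those outside a promise.

### 2.2 Forms and plane curves

A *form* is a homogeneous polynomial in $\mathbb F_q[X,Z]$. The forms of degree $d$, together with $0$, make up a space $S_d$ of dimension $d+1$. If $t$ is a nonzero form of degree at most $d+1$, its multiples in $S_d$ have codimension $\deg t$.

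For $G\in\mathbb F_q[X,Y]$, let $\nu(G)$ be the number of distinct factors of $G$ in $\mathbb F_q[X,Y]$, up to scalars, that are irreducible over the algebraic closure $\overline{\mathbb F}_q$. We use the Weil bound in the following form.

▶ **Theorem 3** ([4, Lemma 5.1]). *If $G$ has degree $d\ge1$ and has $N$ zeros in $\mathbb F_q^2$, then*

$$|N-\nu(G)q|\le(d-1)(d-2)\sqrt q+d^2+d+1.$$

The next fact is a version of Sylvester's classical description of the kernel of a Hankel matrix. We include a proof.

▶ **Fact 4.** *Let $0\le d\le d'$ and let $\theta$ be a linear functional on $S_{d+d'}$. Let $t$ be a nonzero form of least degree such that $\theta$ vanishes on all multiples of $t$ in $S_{d+d'}$. Call $\ell=\deg t$ the* length *of $\theta$.*

*(a) We have $\ell\le d'+1$, and at most $q^{3\ell}$ functionals have length $\ell$.*

*(b) For $a\in S_d$, the functional $\theta$ vanishes on $aS_{d'}$ if and only if $t$ divides $a$.*

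**Proof.** A form $t$ of degree $d'+1$ has $d'+2$ coefficients, and the vanishing condition imposes only $d$ linear equations on them. Hence $\ell\le d'+1$. Only $\theta=0$ has length $0$. For $\ell\ge1$, there are at most $q^{\ell+1}$ choices of $t$ and $q^\ell$ functionals for each. This proves (a).

One direction of (b) is immediate. For the other, suppose that $a\ne0$ and $\theta$ vanishes on $aS_{d'}$. Let $e=\deg\gcd(t,a)$. Inside $S_{d+d'}$, the multiples of $t$ have dimension $d+d'-\ell+1$, the multiples of $a$ have dimension $d'+1$, and the common multiples have dimension $d'-\ell+e+1\ge0$. The sum of the first two spaces thus has dimension $d+d'-e+1$, so it consists of all multiples of $\gcd(t,a)$. Since $\theta$ vanishes on this sum, minimality gives $e=\ell$. ◀

### 2.3 Correlated strings

The facts in this subsection are needed only for Theorem 2. We use natural logarithms in the Kullback–Leibler divergence $\mathrm{KL}$. For $0\le\tau\le1$, let $P_\tau$ be the distribution on $x,y\in\{\pm1\}^n$ in which the pairs $(x_i,y_i)$ are independent, each bit is uniform, and $\mathbb E[x_iy_i]=\tau$.

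▶ **Theorem 5** (Hadar, Liu, Polyanskiy and Shayevitz [10]). *If a randomized protocol communicates at most $c$ bits and $O_\tau$ is the law of its output under $P_\tau$, then $\mathrm{KL}(O_\tau\|O_0)\le\tau^2c\ln2$.*

For deterministic protocols this follows from inequality (10) in the arXiv version of [10]. Convexity extends it to randomized protocols.

▶ **Fact 6.** *The following are standard.*

*(a) (Marton [14].) If $A\subseteq\{\pm1\}^n$ has density $\alpha$, a uniform string can be coupled with a uniform element of $A$ at expected Hamming distance at most $\sqrt{(n/2)\ln(1/\alpha)}$.*

*(b) Under $P_\tau$, all real functions $\phi,\phi'$ satisfy $|\mathrm{Cov}(\phi(x),\phi'(y))|\le\tau\|\phi\|_2\|\phi'\|_2$, with norms taken under the uniform distribution. Also, $\mathrm{KL}(P_\tau\|P_0)\le\tau^2n$.*

*(c) For distributions $P,P'$ and a real function $\phi$, we have $\mathbb E_P\,\phi\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^{\phi}$.*

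## 3 A rectangle on which the verifier rarely rejects

The following lemma removes the prover. The function $h$ lets us control one additional quantity on the rectangle. It will be zero in Section 4.

▶ **Lemma 7.** *Let $p,c\ge1$ and $0<\eta\le1/2$, and suppose that $F$ has a $(p,c,\eta/2)$-protocol. Let $\mu$ be a distribution with $\mu(F=1)\ge1/2$, and let $h\ge0$ satisfy $\mathbb E_\mu h\le2$. Then there are a proof $w$ and a rectangle $R$ such that*

$$\sum_{(x,y)\in R}\mu(x,y)\Bigl(\eta-r_w(x,y)-2^{-16p/\eta}h(x,y)\Bigr)\ \ge\ 2^{-20pc/\eta^2}.$$

**Proof.** Put $s=p+3+\log(1/\eta)$ and $t=\lceil2s/\eta\rceil$. Then $5\le s\le4p/\eta$.

By completeness, some proof $w$ has $r_w\le\eta/2$ on a set of measure at least $2^{-p-1}$. The quantity $(1-r_w)^t(\eta-r_w)$ is negative only where $r_w>\eta$, and there it is at least $-(1-\eta)^t$. Therefore

$$\mathbb E_\mu\bigl[(1-r_w)^t(\eta-r_w)\bigr]\ \ge\ 2^{1-s}(1-\eta/2)^t-(1-\eta)^t.$$

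Now $(1-\eta)^t\le(1-\eta/2)^{2t}\le2^{-s}(1-\eta/2)^t$, and $(1-\eta/2)^t\ge2^{-\eta t}\ge2^{-2s-1}$. So this expectation is at least $2^{-3s-1}$.

Draw $t$ deterministic protocols independently from the verifier for $w$, and let $U$ be the set of inputs that all of them accept. An input lies in $U$ with probability $(1-r_w)^t$. Hence the sum in the statement, taken over $U$, has expectation at least

$$2^{-3s-1}-2\cdot2^{-4s}\ge2^{-4s}.$$

Fix a choice of $U$ for which the sum is at least this large. Since $U$ is a disjoint union of at most $2^{tc}$ rectangles, one of them contributes at least $2^{-4s-tc}$. Finally, $4s+tc\le5sc/\eta\le20pc/\eta^2$. ◀

## 4 The lower bound for a total function

Throughout this section, $n$ is sufficiently large and $\log n\le k\le\sqrt n$. Set

$$q=2^{5k},\qquad C=16000,\qquad Q=q^C.$$

Let $D$ be the largest multiple of $40$ such that $5kC(6D+3)\le n$. Then $D\ge40$ and $kD=\Theta(n)$. We have not tried to optimize constants.

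### 4.1 The function

Let $\mathcal P=S_{2D}\times S_{4D}\times S_{6D}$. For $z\in\mathcal P$, write $W=Y^2+Y$ and define

$$G_z(X,Y)=W^3+z_1(X,1)\,W^2+z_2(X,1)\,W+z_3(X,1).$$

**Input:** Alice holds $x=(x_1,x_2,x_3)$ and Bob holds $y=(y_1,y_2,y_3)$, where $x_j,y_j\in(S_{jD})^C$. These determine

$$f(x,y)=\bigl(\langle x_1,y_1\rangle,\langle x_2,y_2\rangle,\langle x_3,y_3\rangle\bigr)\in\mathcal P,$$

with inner products computed in $\mathbb F_q[X,Z]$.

**Output:** $F(x,y)=1$ if $\nu(G_{f(x,y)})\le3$, and $F(x,y)=0$ otherwise.

Each input occupies $5kC(6D+3)\le n$ bits, and any remaining bits are ignored. The function is total.

▶ **Lemma 8.** $\mathrm{BPP}(F)=O(k)$.

**Proof.** The polynomial $G=G_{f(x,y)}$ has degree at most $6D\le n$, and $q\ge n^5$. By Theorem 3, its number of zeros $N$ satisfies $|N/q-\nu(G)|\le1/4$.

For a public random $\xi\in\mathbb F_q$, Alice sends the values of her $3C$ forms at $(\xi,1)$, using $O(k)$ bits. Bob then knows $G(\xi,Y)$, which is monic of degree $6$, and counts its distinct roots in $\mathbb F_q$. This count lies in $[0,6]$ and has mean $N/q$. With probability at least $3/4$, a constant number of samples estimates $N/q$ to within $1/5$. Rounding then gives $\nu(G)$. ◀

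### 4.2 Two distributions on curves

Choose $s_1,s_2,s_3,g,g'\in S_D$ independently and uniformly. For $b\in\{0,1\}$, put

$$(g_1,g_2,g_3)=\begin{cases}(g,\ g',\ g+g')&\text{if }b=1,\\ (g,\ 0,\ g)&\text{if }b=0,\end{cases}\qquad u_i=s_i^2+Z^D(s_i+g_i).$$

Let $z_j$ be the $j$th elementary symmetric polynomial in $u_1,u_2,u_3$, and let $\lambda_b$ be the distribution of $z\in\mathcal P$. After setting $Z=1$, we have

$$G_z=\prod_{i=1}^3(Y^2+Y+u_i),\qquad Y^2+Y+u_i=(Y+s_i)^2+(Y+s_i)+g_i.$$

▶ **Lemma 9.** *Under $\lambda_b$, we have $\nu(G_z)=4-b$ except with probability at most $4q^{-D/4}$.*

**Proof.** Set $Z=1$. The $i$th factor is reducible over $\overline{\mathbb F}_q$ only if $g_i=a^2+a$ for some $a\in\overline{\mathbb F}_q[X]$. In that case $\deg a\le D/2$, so the $D/4$ coefficients of $g_i$ in odd degrees above $D/2$ vanish. For uniform $g_i$ this has probability $q^{-D/4}$.

The map $s\mapsto s^2+s$ is two-to-one, so any given pair of the $u_i$ coincides with probability at most $2q^{-D-1}$.

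These events have total probability at most $4q^{-D/4}$. Outside them, for $b=1$ there are three distinct absolutely irreducible factors. For $b=0$, the first and third factors are distinct and absolutely irreducible, and the second splits as $(Y+s_2)(Y+s_2+1)$. ◀

A *modulus* is a triple $M=(M_1,M_2,M_3)$ of nonzero forms. We write $|M|=\sum_j\deg M_j$. Products, divisibility and congruences are taken componentwise. When $|M|\le D$, each congruence class of $\mathcal P$ modulo $M$ has size $q^{-|M|}|\mathcal P|$.

The next lemma says that each additional degree in a modulus changes the likelihood ratio of the two distributions by at most a constant factor.

▶ **Lemma 10.** *Let $M$ divide $M'$, where $|M'|\le D$. Let $\Gamma'\subseteq\Gamma$ be classes of $\mathcal P$ modulo $M'$ and $M$ respectively.*

*(a) The probabilities $\lambda_0(\Gamma)$ and $\lambda_1(\Gamma)$ are either both zero or both at least $q^{-5|M|}$.*

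*(b) In the second case, $\lambda_{1-b}(\Gamma'\mid\Gamma)\le3^{|M'|-|M|}\,\lambda_b(\Gamma'\mid\Gamma)$ for both values of $b$.*

**Proof.** Up to a scalar, factor $M'_1M'_2M'_3$ as $\prod_PP^{e_P}$, with pairwise coprime irreducible forms $P$. For $P\ne Z$, map forms to the ring $O_P=\mathbb F_q[X]/(P(X,1)^{e_P})$ by setting $Z=1$. For $P=Z$, map them to $O_Z=\mathbb F_q[Z]/(Z^{e_Z})$ by setting $X=1$.

The kernel of the resulting map $S_D\to\prod_PO_P$ consists of the multiples of $M'_1M'_2M'_3$. It has codimension $|M'|$, so the map is onto. Thus the residues of $s_1,s_2,s_3,g,g'$ are uniform and independent, also across different $P$. Let $\lambda_{b,P}$ be the law of the residue of $z$ in $O_P^3$. We claim that, pointwise,

$$\tfrac23\,\lambda_{1,P}\le\lambda_{0,P}\le2\,\lambda_{1,P}.\tag{3}$$

If $P=Z$, then $Z^D=0$ in $O_Z$. So $u_i=s_i^2$ there, and the two laws are equal.

Otherwise $u_i=s_i^2+s_i+g_i$ in $O_P$. Since $O_P$ is a local ring, the additive map $s\mapsto s^2+s$ has kernel $\{0,1\}$. Its image $H$ therefore has index $2$. The pattern of cosets of $(u_1,u_2,u_3)$ in $(O_P/H)^3=\{0,1\}^3$ is uniform on

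$$\{000,101,011,110\}\ \text{ if }b=1,\qquad\{000,101\}\ \text{ if }b=0.$$

Given the pattern, the $u_i$ are independent and uniform in their cosets. Since $z$ is symmetric in the $u_i$, the three nonzero patterns induce the same law $\kappa'$ on its residue. If $\kappa$ is the law induced by $000$, then

$$\lambda_{1,P}=\tfrac14\kappa+\tfrac34\kappa',\qquad\lambda_{0,P}=\tfrac12\kappa+\tfrac12\kappa'.$$

This proves (3).

Membership in $\Gamma$ is a conjunction of conditions $\Gamma_P$ on the individual residues, so $\lambda_b(\Gamma)=\prod_P\lambda_{b,P}(\Gamma_P)$. By (3), the two probabilities vanish together. Membership also depends only on the five random forms modulo $M_1M_2M_3$, which take $q^{5|M|}$ equally likely values. This gives (a).

Likewise,

$$\lambda_b(\Gamma'\mid\Gamma)=\prod_P\frac{\lambda_{b,P}(\Gamma'_P)}{\lambda_{b,P}(\Gamma_P)}.$$

A factor equals $1$ unless $P$ divides some $M'_j/M_j$, and there are at most $|M'|-|M|$ such $P$. By (3), changing $b$ multiplies each of these factors by at most $3$. This gives (b). ◀

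### 4.3 Dense rectangles

Call a modulus $m$ *admissible* if $\deg m_j\le jD+1$ for each $j$. To reduce an input $x$ modulo $m$, we reduce every entry of $x_j$ modulo $m_j$.

▶ **Definition 11.** A *framed rectangle* is a nonempty rectangle $R=A\times B$ together with admissible moduli $m,m'$ such that

- $x$ is constant modulo $m$ on $A$,
- $y$ is constant modulo $m'$ on $B$, and
- $f(x,y)$ is constant modulo $mm'$ on $R$.

Its *order* is $\mathrm{ord}(R)=|m|+|m'|$. We write $\Gamma(R)$ for the class modulo $mm'$ that contains $f(R)$. A framed rectangle $T$ *refines* $R$ if $T\subseteq R$ and its two moduli are multiples of $m$ and $m'$ respectively.

We call $R$ *$\sigma$-dense* if, for every modulus $t$ with $mt$ admissible, each class modulo $mt$ contains at most a $Q^{-\sigma|t|}$ fraction of $A$, and the corresponding condition holds for $B$ and $m'$.

The set of all inputs, with trivial moduli, is $1$-dense and has order $0$. We will use the following identity, which holds for any inputs $\alpha,\beta$ by bilinearity:

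$$f(x,y)=f(x,\beta)+f(\alpha,y)-f(\alpha,\beta)+f(x-\alpha,y-\beta).\tag{4}$$

We first show that on a dense rectangle, $f$ is nearly uniform on its congruence class.

▶ **Lemma 12.** *Let $R$ be a $0.8$-dense framed rectangle of order at most $D/10$. For uniform $(x,y)\in R$ and every $z\in\Gamma(R)$,*

$$\frac{1}{2|\Gamma(R)|}\le\Pr[f(x,y)=z]\le\frac{3}{2|\Gamma(R)|}.$$

**Proof.** Fix $(\alpha,\beta)\in R$. Write $x_j=\alpha_j+m_j\tilde x_j$ and $y_j=\beta_j+m'_j\tilde y_j$. The entries of $\tilde x_j$ and $\tilde y_j$ are forms of degrees $d_j=jD-\deg m_j$ and $d'_j=jD-\deg m'_j$.

Both $f(x,\beta)$ and $f(\alpha,y)$ are congruent to $f(\alpha,\beta)$ modulo $mm'$. By (4), there are therefore functions $\phi_j,\phi'_j$ with

$$\zeta_j:=\frac{f_j(x,y)-f_j(\alpha,\beta)}{m_jm'_j}=\phi_j(x)+\phi'_j(y)+\langle\tilde x_j,\tilde y_j\rangle.$$

The triple $\zeta$ lies in $\prod_jS_{d_j+d'_j}$, a space that parametrizes $\Gamma(R)$ bijectively. We bound the Fourier coefficients of its distribution.

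Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Every character of this space has the form $\psi(\sum_j\theta_j(\zeta_j))$ for unique linear functionals $\theta_j$. Take $t_j$ and $\ell_j$ from Fact 4, and let $\ell=\ell_1+\ell_2+\ell_3$.

The value $\psi(\sum_j\theta_j(\langle\tilde x_j,\tilde y_j\rangle))$ depends only on $\tilde x$ and $\tilde y$ modulo $t$. View it as a matrix $H$ indexed by these residues. Then $H$ is a Kronecker product, with $C$ copies for each $j$ of the matrix

$$\bigl(\psi(\theta_j(aa'))\bigr)_{a,a'},\qquad a\in S_{d_j}\bmod t_j,\quad a'\in S_{d'_j}\bmod t_j.$$

If $d_j\le d'_j$, this matrix has $q^{\ell_j}$ columns by Fact 4(a), and its rows are orthogonal by Fact 4(b). Otherwise the same holds for its transpose. Its operator norm is thus $q^{\ell_j/2}$, and $\|H\|=Q^{\ell/2}$.

Specifying $\tilde x_j$ modulo $t_j$ is equivalent to specifying it modulo a form of degree $\min(\ell_j,d_j+1)$. This degree is at least $0.9\ell_j$, because $\ell_j\le jD+1$ and $d_j+1\ge0.9(jD+1)$. By density, each residue of $\tilde x$ modulo $t$ has probability at most $Q^{-0.72\ell}$. The same holds for $\tilde y$.

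Define a vector $\mathbf v$, indexed by residues $a$, by

$$\mathbf v_a=\mathbb E\Bigl[\mathbf 1[\tilde x\equiv a]\cdot\psi\Bigl(\sum_j\theta_j(\phi_j(x))\Bigr)\Bigr],$$

and define $\mathbf v'$ in the same way for Bob. Both have Euclidean norm at most $Q^{-0.36\ell}$. Since $x$ and $y$ are independent, the Fourier coefficient equals $\mathbf v^{\mathsf T}H\mathbf v'$. Its absolute value is at most $Q^{-0.22\ell}\le q^{-4\ell}$.

By Fact 4(a), the absolute values of all nontrivial coefficients sum to at most

$$\Bigl(\sum_{\ell\ge0}q^{-\ell}\Bigr)^3-1\le\frac12.$$

Fourier inversion finishes the proof. ◀

Next we show that any subrectangle of a dense rectangle can be cut into dense pieces, with little mass on pieces of high order.

▶ **Lemma 13.** *Let $\sigma\in\{1,0.9\}$, let $R$ be a $\sigma$-dense framed rectangle, and let $R'\subseteq R$ be a nonempty rectangle. Then $R'$ can be partitioned into $(\sigma-0.1)$-dense framed rectangles $T$ that refine $R$ and satisfy*

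$$\sum_T\frac{|T|}{|R|}\,q^{400v(T)}\le1,\qquad\text{where }v(T)=\mathrm{ord}(T)-\mathrm{ord}(R).$$

**Proof.** Give each framed rectangle $T$ that refines $R$ the weight

$$\Phi(T)=\Bigl(\frac{|T|}{|R|}\Bigr)^{1/2}Q^{-\sigma v(T)/2}\,q^{400v(T)}.$$

Start with $R'$, framed by the moduli of $R$. Its weight is at most $1$. We will split pieces without increasing the total weight.

Suppose that a piece $T=A\times B$, with moduli $m,m'$, is not $(\sigma-0.1)$-dense. By symmetry, assume that the condition fails for $A$. Then some class modulo an admissible $mt$ meets $A$ in a set $A_1$ of relative size

$$\pi>Q^{-(\sigma-0.1)e},\qquad e=|t|\ge1.$$

Keep $(A\setminus A_1)\times B$, if it is nonempty, with the old moduli. Its weight is $\sqrt{1-\pi}\,\Phi(T)\le(1-\pi/2)\Phi(T)$.

To frame the rest, fix $(\alpha,\beta)\in A_1\times B$. Split $A_1$ according to $f(x,\beta)$ modulo $mtm'$, and split $B$ according to $f(\alpha,y)$ modulo $mtm'$. Both quantities are already constant modulo $mm'$, so each takes at most $q^e$ values. On $A_1\times B$, the last term of (4) vanishes modulo $mtm'$. Hence we obtain at most $q^{2e}$ rectangles, each framed by $mt$ and $m'$.

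By Cauchy–Schwarz and the lower bound on $\pi$, their total weight is at most

$$q^e\sqrt\pi\;Q^{-\sigma e/2}q^{400e}\,\Phi(T)\ \le\ \pi\,q^{401e}Q^{-e/20}\,\Phi(T)\ =\ \pi\,q^{-399e}\,\Phi(T)\ \le\ \frac\pi2\,\Phi(T).$$

So the total weight does not increase.

Each new piece has either larger order than $T$, or the same order and fewer elements. Orders are bounded, so the process ends with all pieces $(\sigma-0.1)$-dense. The density of $R$ gives $|T|/|R|\le Q^{-\sigma v(T)}$ for each piece. Thus $(|T|/|R|)\,q^{400v(T)}\le\Phi(T)$, and we sum over $T$. ◀

### 4.4 Proof of the main theorem

Let $\mu_b$ be the distribution on inputs in which $\mu_b(x,y)$ is proportional to $\lambda_b(f(x,y))$. It is well defined because $f$ is onto, by Lemma 12.

▶ **Lemma 14.** *Let $R$ be a $0.9$-dense framed rectangle of order at most $D/40$ that has positive measure under $\mu_0$ or $\mu_1$. Then it has positive measure under both. Let $T$ be any $0.8$-dense refinement of $R$, and put $v=\mathrm{ord}(T)-\mathrm{ord}(R)$. For both values of $b$:*

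*(a) $\mu_b(F\ne b\mid R)\le1/3$.*

*(b) $\mu_b(T\mid R)\le3q^{300v}\,|T|/|R|$.*

*(c) If $v\le D/20$, then $\mu_{1-b}(T\mid R)\le9\cdot3^v\,\mu_b(T\mid R)$.*

**Proof.** For a set $U$ of inputs, let $\omega_b(U)=\sum_{(x,y)\in U}\lambda_b(f(x,y))$. If $U$ is framed, $0.8$-dense and of order at most $D/10$, Lemma 12 gives

$$\omega_b(U)\in\Bigl[\frac12,\frac32\Bigr]\cdot\frac{|U|\,q^{\mathrm{ord}(U)}}{|\mathcal P|}\,\lambda_b(\Gamma(U)).\tag{5}$$

Together with Lemma 10(a), this shows that $R$ has positive measure under both distributions, and that $\lambda_b(\Gamma(R))\ge q^{-D/8}$. Lemmas 9 and 12 now give

$$\mu_b(F\ne b\mid R)\le\frac{3\cdot4q^{-D/4}}{\lambda_b(\Gamma(R))}\le12q^{-D/8}\le\frac13.$$

If $v\le D/20$, then (5) applies to both $T$ and $R$, so

$$\mu_b(T\mid R)\in\Bigl[\frac13,3\Bigr]\cdot\frac{|T|}{|R|}\,q^v\,\lambda_b\bigl(\Gamma(T)\mid\Gamma(R)\bigr).$$

This proves (b) in this case, and (c) follows from Lemma 10(b).

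If $v>D/20$, use the trivial bound $\omega_b(T)\le|T|\,\lambda_b(\Gamma(R))$. With (5) for $R$, it gives $\mu_b(T\mid R)\le2|\mathcal P|\,|T|/|R|$. Since $|\mathcal P|=q^{12D+3}\le q^{300v}$, (b) follows. ◀

▶ **Lemma 15.** *There is an absolute constant $K$ such that (2) holds for every $(p,c,\delta)$-protocol with $p\ge1$ and $c\ge k$ for $F$ or for its complement.*

**Proof.** Take $b=1$ if the protocol is for $F$, and $b=0$ if it is for the complement. Put $\eta=3^{-c/k}/40$, so that $\eta\ge2^{-7c/k}$. We show that the inequalities

$$\delta\le\eta/2\qquad\text{and}\qquad20pc/\eta^2\le kD\tag{6}$$

cannot both hold. Since $kD=\Omega(n)$, this implies (2). Assume that they do hold.

*Finding a dense rectangle.* Lemma 14(a), applied to the set of all inputs, gives $\mu_b(F=b)\ge2/3$. Lemma 7 with $h=0$ then gives a proof $w$ and a rectangle $R'$ with

$$\sum_{(x,y)\in R'}\mu_b(x,y)\bigl(\eta-r_w(x,y)\bigr)\ge2^{-kD}\ge q^{-D}.$$

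Partition $R'$ into $0.9$-dense pieces by applying Lemma 13 inside the set of all inputs. By Lemmas 13 and 14(b), the pieces of order greater than $D/40$ have total $\mu_b$-measure at most $3q^{-100D/40}<q^{-D}$. So some piece $R$ of order at most $D/40$ contributes positively to the sum. For this piece,

$$\mathbb E_{\mu_b}[r_w\mid R]<\eta,\qquad\mathbb E_{\mu_{1-b}}[r_w\mid R]\ge\frac23\cdot\frac34=\frac12.\tag{7}$$

The second inequality follows from soundness and Lemma 14(a).

*Comparing rejection probabilities.* Let $V=\lfloor c/k\rfloor$. By (6), $V\le D/20$. Consider any deterministic protocol with at most $c$ bits of communication. The inputs in $R$ that it rejects form at most $2^c$ disjoint rectangles. Partition each of them into $0.8$-dense pieces $T$ by applying Lemma 13 inside $R$.

By Lemmas 13 and 14(b), the pieces with $v(T)>V$ have total measure at most

$$3\cdot2^c\,q^{-100(V+1)}\le3\cdot2^{-499c}\le\frac14$$

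under $\mu_{1-b}(\,\cdot\mid R)$. Lemma 14(c) applies to every other piece. Hence

$$\mu_{1-b}(\text{reject}\mid R)\le\frac14+9\cdot3^V\mu_b(\text{reject}\mid R).$$

Average this inequality over the verifier for $w$ and use (7). We obtain $1/2\le1/4+9/40$, a contradiction. ◀

**Proof of Theorem 1.** The argument is the same for $F$ and its complement. The upper bounds follow from Lemma 8 and (1), which is also a special case of Proposition 17 below.

Consider a $(p,c,0)$-protocol with $p\le n^{1-\varepsilon}/k$. We may assume that $p\ge1$ and $c\le k\log n$. Lemma 15, applied with $c'=\max(c,k)$, gives

$$2^{-Kc'/k}\le n^{-\varepsilon}\log n\le n^{-\varepsilon/2}.$$

Thus $c'\ge\frac{\varepsilon}{2K}k\log n$. For large $n$ this exceeds $k$, so $c=c'$. If instead $p>n^{1-\varepsilon}/k$, then $p>\sqrt n\ge k\log n$. In both cases $p+c=\Omega(k\log n)$.

It follows from (1) that $\mathrm{MA}(F)=\Omega(k)$. Finally, $\mathrm{BPP}(F)\ge\mathrm{MA}(F)$. ◀

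## 5 More on 1-sided error: small $k$ and long proofs

We now prove the tradeoff for Gap-Hamming.

▶ **Lemma 16.** *Let $64\le k\le n$. Every $(p,c,\delta)$-protocol for $\mathrm{GH}_{n,k}$ with $p\ge1$ and $c\ge k$ satisfies (2) with $K=4800$.*

**Proof.** Put $\rho=1/\sqrt k$, $\tau=8\rho$ and $\eta=2^{-1600c/k}$. If (2) fails, then $\delta\le\eta/2$ and $pc/n\le\eta^3$.

Let $h(x,y)=\exp(\langle x,y\rangle^2/4n)$. If $\gamma$ is a standard Gaussian, then

$$\mathbb E_{P_0}h=\mathbb E_\gamma\,\mathbb E_{P_0}\,e^{\gamma\langle x,y\rangle/\sqrt{2n}}\le\mathbb E_\gamma\,e^{\gamma^2/4}=\sqrt2.$$

Also $P_0(\langle x,y\rangle\le0)\ge1/2$. So Lemma 7 applies with $\mu=P_0$. It gives a proof $w$ and a rectangle $R=A\times B$ of density at least $2^{-20\eta n}$ such that, for a uniform input in $R$,

$$\mathbb E_R\,r_w\le\eta,\qquad\ln\mathbb E_R\,h\le16p/\eta\le16\eta^2n/k\le\rho^2n.\tag{8}$$

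Consider the following protocol, which has no prover. Using the coupling of Fact 6(a), Alice privately replaces $x$ by a string $x'\in A$. Independently, Bob replaces $y$ by $y'\in B$. They then run the verifier for $w$ on $(x',y')$. Each player changes at most $n\sqrt{7\eta}\le n/1600$ coordinates in expectation.

Under $P_0$, the pair $(x',y')$ is uniform in $R$, so this protocol rejects with probability at most $\eta$. We show that under $P_\tau$ it rejects with constant probability. Let $J=\langle x',y'\rangle$, and write $\mathbb E_0$ and $\mathbb E_\tau$ for expectations in the two experiments.

*The mean of $J$.* Jensen's inequality and (8) give $|\mathbb E_0J|\le2\rho n$. Write

$$\mathbb E[x'_i\mid x]=x_i+\Delta_i(x),\qquad\mathbb E[y'_i\mid y]=y_i+\Delta'_i(y).$$

The bound on the number of changed coordinates implies $\sum_i\|\Delta_i\|_2^2\le n/400$, and likewise for $\Delta'$. By Fact 6(b) and Cauchy–Schwarz,

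$$\mathbb E_\tau J-\mathbb E_0J=\sum_i\mathrm{Cov}_\tau\bigl(x_i+\Delta_i,\ y_i+\Delta'_i\bigr)\ge\tau n\Bigl(1-\frac2{20}-\frac1{400}\Bigr)\ge7\rho n.$$

Hence $\mathbb E_\tau J\ge5\rho n$.

*The second moment of $J$.* By data processing and Fact 6(b), the law of $(x',y')$ under $P_\tau$ has divergence at most $\tau^2n$ from its law under $P_0$. Fact 6(c) and (8) then give

$$\mathbb E_\tau J^2\le4n(\tau^2n+\rho^2n)=260\rho^2n^2.$$

*The rejection probability.* We have $\mathbb E_\tau\bigl[J\cdot\mathbf 1[J\ge\rho n]\bigr]\ge4\rho n$. Cauchy–Schwarz now shows that $J\ge\rho n$ with probability at least $16/260$. In that event $(x',y')$ is a no-input. By soundness, the protocol rejects under $P_\tau$ with probability at least $3/65>1/22$.

The divergence between the two output distributions is therefore at least

$$\frac1{22}\ln\frac1\eta-\ln2=\Bigl(\frac{1600c}{22k}-1\Bigr)\ln2>\frac{64c}{k}\ln2=\tau^2c\ln2.$$

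This contradicts Theorem 5. ◀

The next statement extends (1) to partial functions and shows how a longer proof reduces the overhead. It is a variant of the arguments of Lautemann [13] and Newman [15].

▶ **Proposition 17.** *Suppose that a total or partial function has a $(p,c,1/4)$-protocol with $c\ge1$. For every integer $1\le s\le n$, it has a 1-sided error protocol with proof length $p+s+\log n+O(1)$ and communication $O(c\log(2n/s))$.*

**Proof.** If $p\ge n$, the prover can send $x$. So assume that $p<n$. By majority vote, reduce both errors to $\beta=s/(200n)$, at communication $O(c\log(2n/s))$.

Choose a list of $100n$ independent random tapes for the amplified verifier. Call the list *sound* if, for every no-input and every proof, at most a quarter of its tapes accept. By Hoeffding's inequality and a union bound, the list fails to be sound with probability at most $2^{3n}e^{-8n}\le2^{-8n}$.

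For a fixed yes-input and its correct proof, all the tapes accept with probability at least $(1-\beta)^{100n}\ge2^{-s}$. So with probability at least $2^{-s-1}$, the list is sound and also accepts this input unanimously.

Draw $2^{s+2}n$ lists and keep the sound ones. The probability that some yes-input has no unanimous list among them is at most $2^{2n}e^{-2n}<1$. Fix a choice that works for all yes-inputs. The prover sends the original proof and the index of a list, and the players run the amplified verifier on a random tape from that list. ◀

**Proof of Theorem 2.** Sampling $O(k)$ coordinates gives $\mathrm{BPP}(\mathrm{GH}_{n,k})=O(k)$. The rest is identical to the proof of Theorem 1, using Lemma 16 in place of Lemma 15 and Proposition 17, with $s=1$, in place of (1). ◀

▶ Remark. For our functions and $2\log n\le p\le n$, Proposition 17 gives 1-sided error with communication $O(k\log(2n/p))$. In the other direction, (2) forces $c=\Omega(k\log(n/(pc)))$ whenever $c\ge k$. Up to constants, these bounds differ only by the factor $c$ inside the logarithm.

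▶ Remark. We have not determined the worst-case overhead for total functions when $k$ is unbounded but $o(\log n)$, nor for total or partial functions when $k\ge n^{1/2-o(1)}$. An explicit example as in Theorem 1 with $k=\omega(\sqrt n)$ would give an explicit MA lower bound beyond $\sqrt n$, which is a long-standing problem (see [19]).
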